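# Measuring the Relaxation Gap of the Hessian-Schatten Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian-Schatten total variation (HTV) has been proposed as an $\ell_1$-type convex relaxation of the number of linear regions of a continuous and piecewise-linear (CPWL) function. We ask how tight this relaxation is. Any vector splits into sparse vectors with no increase in total $\ell_1$ norm. We therefore split a CPWL function with $N$ regions into a superposition of CPWL functions with at most $K$ regions, and we measure the increase in total HTV. In every fixed dimension $d\ge2$ and for all $N,K\ge 2d+2$, we prove that the worst-case factor is of exact order
$$1+\frac{\log N}{\log(K\log N)}.$$
The upper bound makes no assumption on the shapes or sizes of the regions. For fixed $K$, it is achieved by the rotated, scaled, and translated copies of a single pyramid. It follows that the HTV dominates, up to a factor of order $\log N/\log\log N$, every lower-semicontinuous seminorm that shares its null space and invariances and is finite on that pyramid. The lower bound is achieved by an explicit ReLU network of bounded width.

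**Key words:** Hessian-Schatten total variation, continuous and piecewise-linear functions, convex relaxation, atomic norm, multiscale decomposition.

## 1 Introduction

Many regression schemes fit data $(x_m,y_m)\in\mathbb R^d\times\mathbb R$ by solving a problem of the type
$$\min_f\ \sum_{m}\big(f(x_m)-y_m\big)^2+\lambda\,\mathcal R(f),$$
in which $\mathcal R$ measures the complexity of the model. For a continuous and piecewise-linear (CPWL) model, such as a ReLU network, the most direct measure is the number of linear regions. This count is neither convex nor stable. Aziznejad, Campos, and Unser [1] proposed to replace it by the Hessian-Schatten total variation (HTV). They showed that the HTV of a CPWL function is a weighted sum of its changes of slope, and they interpreted this sum as a convex relaxation of the number of regions, by analogy with the passage from $\ell_0$ to $\ell_1$. The HTV has since been used to learn CPWL models [2, 3].

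This interpretation can be tested. The $\ell_1$ norm relaxes sparsity in a precise sense: its unit ball is the convex hull of its sparsest elements. The nuclear norm relaxes the rank in the same sense [4]. The HTV passes this test in dimension one, where a linear spline splits into ReLUs at no cost. In higher dimensions, we are led to the following question.

> *By what factor must the total HTV increase when a CPWL function with $N$ regions is written as a superposition of CPWL functions with at most $K$ regions?*

The closest results concern the extreme points of the HTV ball. Ambrosio, Aziznejad, Brena, and Unser [5] proved that a CPWL function is extremal exactly when its Hessian has minimal support. They also proved that CPWL functions are dense in energy for the Schatten-1 norm in the plane. Ambrosio, Brena, and Conti [6] extended the density to all dimensions and showed that the cone $(1-|x|)_+$, which is not CPWL, is extremal. These results describe decompositions without loss. They do not bound the factor above, nor do they decide whether it stays bounded as $N$ grows.

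For the first-order total variation, an atomic decomposition with bounded loss is known [7], but its atoms are sets of unrestricted complexity. There is also a planar, first-order relative of our question in computational geometry. Dumitrescu and Tóth [8] showed that the shortest convex Steiner partition of $n$ points can be longer than their minimum spanning tree by a factor of order $\log n/\log\log n$, and no more (see also [9, 10]). That problem concerns partitions, whereas our pieces may overlap, carry arbitrary real weights, and cancel.

In this paper, we answer the question in every dimension $d\geq 2$, up to constants that depend only on $d$.

1. The worst-case factor is of order $1+\log N/\log(K\log N)$. It stays bounded if and only if $K$ is at least a fixed positive power of $N$.
2. The factor $\log N/\log\log N$ is achieved with similar copies of one pyramid. The same bound therefore holds for every lower-semicontinuous seminorm that has the null space and invariances of the HTV and is finite on that pyramid.
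3. The worst case is realized by narrow and deep ReLU networks. For fixed $K$, the factor is of order $D/\log D$ at depth $D$.

Section 2 fixes the notation. In Section 3, we define the relaxation gap and state the main theorem. Section 4 presents the two matching bounds, and Section 5 draws their consequences for learning schemes. The two long proofs are given in the appendices.

## 2 Preliminaries

The input domain is $\mathbb R^d$ with $d\ge2$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on $d$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The open ball of center $x$ and radius $r$ is $B(x,r)$, and $B_r=B(0,r)$. The norm of the Sobolev space $W_1^k$ is the sum of the $L_1$ norms of all derivatives of order at most $k$. The total-variation norm of a measure is $\|\cdot\|_{\mathcal M}$.

We use two standard facts on functions of bounded variation [11]. The first is the coarea formula $|\nabla u|(B)=\int_{\mathbb R}\mathrm{Per}(\{u>t\};B)\,\mathrm dt$. The second is the relative isoperimetric inequality
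$$\min\big(\mathrm{Leb}(A\cap B),\mathrm{Leb}(B\setminus A)\big)\lesssim \mathrm{Per}(A;B)^{d/(d-1)},\tag{1}$$
which holds when $B$ is a ball or a box of fixed proportions.

### 2.1 The HTV of CPWL Functions

If the distributional Hessian $\mathrm Hf$ is a finite measure, then $\mathrm{HTV}_p(f)$ is its total variation for the Schatten-$p$ norm. Otherwise, $\mathrm{HTV}_p(f)=+\infty$. We write $\mathrm{HTV}=\mathrm{HTV}_2$, and we use $|\cdot|$ for the Frobenius norm and the associated variation measure.

Let $\mathrm{CPWL}_N$ be the set of continuous functions $f$ of finite HTV for which $\mathbb R^d$ is the union of at most $N$ closed convex polyhedra, with nonempty and disjoint interiors, on each of which $f$ is affine. A *crease* is a $(d-1)$-dimensional intersection $F$ of two regions across which $\nabla f$ jumps. We denote its unit normal by $\nu_F$ and its area by $|F|=\mathcal H^{d-1}(F)$. By [1, Theorem 4] and its proof (see also [5, Remark 20]), there are real weights $w_F\neq0$ such that
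$$\mathrm Hf=\sum_Fw_F\,\nu_F\nu_F^T\,\mathcal H^{d-1}|_F,\qquad \mathrm{HTV}_p(f)=\sum_F|w_F|\,|F|\quad\text{for all }p.\tag{2}$$
An unbounded crease would have infinite area. Hence, each $f\in\mathrm{CPWL}_N$ is the sum of an affine function and a compactly supported one.

Our basic example is the pyramid
$$\Lambda(x)=\big(\min(x_1,\dots,x_d,\,1-x_1-\dots-x_d)\big)_+ .$$
It belongs to $\mathrm{CPWL}_{2d+2}$, with one region for each choice of the smallest term and of its sign.

### 2.2 Admissible Seminorms

The next definition isolates the properties that are established for the HTV in [1, Theorem 3].

**Definition 1.** A seminorm $\mathcal R:L_{1,\mathrm{loc}}(\mathbb R^d)\to[0,+\infty]$ is *admissible* if it is lower semicontinuous, vanishes on affine functions, and satisfies
$$\mathcal R\big(f(s\mathbf U\cdot+x_0)\big)=s^{2-d}\,\mathcal R(f)$$
for all $s>0$, all orthogonal matrices $\mathbf U$, and all $x_0\in\mathbb R^d$.

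The continuous linear forms on $L_{1,\mathrm{loc}}$ are given by the bounded functions of compact support. By the Hahn-Banach theorem, a lower-semicontinuous seminorm is a supremum of such forms. It therefore satisfies the triangle inequality for convergent series and for integrals, which we use freely.

## 3 The Relaxation Gap

We first introduce the atomic seminorm [4] that is generated by the functions with few regions.

**Definition 2.** The *$K$-region seminorm* of $f\in L_{1,\mathrm{loc}}(\mathbb R^d)$ is
$$\|f\|_K=\sup\big\{\langle T,f\rangle:\ |\langle T,g\rangle|\le\mathrm{HTV}(g)\ \text{ for all }g\in\mathrm{CPWL}_K\big\},\tag{3}$$
where $T$ ranges over the bounded functions of compact support.

**Proposition 1.** *The unit ball of $\|\cdot\|_K$ is the closed convex hull of $\{g\in\mathrm{CPWL}_K:\mathrm{HTV}(g)\le1\}$. The seminorm $\|\cdot\|_K$ is admissible. It satisfies $\|f\|_K\ge\mathrm{HTV}_p(f)$ for all $f$ and $p$, with equality on $\mathrm{CPWL}_K$.*

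*Proof.* The first claim is the bipolar theorem. Admissibility holds because $\mathrm{CPWL}_K$ contains the affine functions and is invariant under similarities. The unit ball of $\mathrm{HTV}_p$ is closed and convex, and it contains the generating set by (2). This gives the inequality. The reverse inequality on $\mathrm{CPWL}_K$ is immediate from (3). ∎

Thus, $\|f\|_K$ is the smallest budget $\sum_i\mathrm{HTV}(g_i)$ with which $f$ can be approached by finite sums $\sum_i g_i$ of functions $g_i\in\mathrm{CPWL}_K$. The number of terms is not restricted.

**Definition 3.** The *relaxation gap* of the HTV is
$$\Gamma(N,K)=\sup\left\{\frac{\|f\|_K}{\mathrm{HTV}(f)}:\ f\in\mathrm{CPWL}_N\text{ not affine}\right\}.$$

The analogous quantity is equal to $1$ for the $\ell_1$ norm, the nuclear norm, and the univariate HTV. Our main result gives its order in higher dimensions.

**Theorem 1.** *Let $d\ge2$. For all $N,K\ge2d+2$, we have that*
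$$\Gamma(N,K)\asymp1+\frac{\log N}{\log(K\log N)}.$$

**Remark 1.** The theorem does not depend on how regions are counted. A CPWL function with $q$ distinct affine pieces is affine on each cell of the arrangement of the hyperplanes on which two pieces agree, and there are $\lesssim q^{2d}$ such cells. Counting affine pieces, or connected regions, therefore changes only the constants.

## 4 Matching Bounds for the Gap

### 4.1 Decomposition into Simple Functions

**Theorem 2.** *Let $N,K\ge2d+2$ and $f\in\mathrm{CPWL}_N$.*

1. *Every admissible seminorm $\mathcal R$ with $\mathcal R(\Lambda)<+\infty$ satisfies*
$$\mathcal R(f)\lesssim\mathcal R(\Lambda)\,\frac{\log N}{\log\log N}\,\mathrm{HTV}(f).$$
2. *The $K$-region seminorm satisfies*
$$\|f\|_K\lesssim\Big(1+\frac{\log N}{\log K}\Big)\mathrm{HTV}(f).$$

The proof is in Appendix A. It decomposes $f$ along the scales $b^{-j}$, for a large ratio $b$. The creases may live at very many different scales, but each one is charged at only about $1+\log N/\log b$ of them. At finer scales, it looks like a full hyperplane. At coarser scales, it cancels against other creases.

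It remains to pass from one scale to the next at bounded cost. In Item 2, this is done by interpolation on a mesh with about $K$ cells. In Item 1, we use the fact that the Hessian has an almost constant direction at most locations and scales. There, $f$ is close to a sum of $d$ univariate functions, whose cost does not depend on $b$. This lets us take $b$ as large as a power of $\log N$.

### 4.2 An Extremal Family

Let $\alpha\in(0,1/4]$, let $n\ge1$ be an integer, and let $b\ge n^2/\alpha$ be a power of two. We set $\beta=\alpha/n$ and consider the triangular waves $t_j(x_1)=\mathrm{dist}(x_1,b^{-j}\mathbb Z)$. We define
$$v_0(x)=x_d,\qquad v_j=v_{j-1}-\beta\,\big(t_j-|v_{j-1}|\big)_+,\quad j=1,\dots,n,\tag{4}$$
and
$$f_{n,b}(x)=\big(\min(v_n(x),\,3-\|x\|_\infty)\big)_+.\tag{5}$$

**Theorem 3.** *There is a choice of $\alpha$, depending only on $d$, for which the following holds.*

1. *The function $f_{n,b}$ has $\lesssim(4b)^n$ convex regions. It is computed by a ReLU network of width $\lesssim1$ and depth $\lesssim n\log b$.*
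2. *We have that $\mathrm{HTV}(f_{n,b})\lesssim1$.*
3. *We have that $\|f_{n,b}\|_K\gtrsim n$ for all $K\le\sqrt b$.*

The proof is in Appendix B. The function $f_{n,b}$ has a fold of unit strength along a Takagi-type graph, which bends by an angle of order $1/n$ at each of $n$ scales. The HTV pays only for the angles. A superposition of simple functions has to rebuild the whole fold at every scale. Polygons that bend at many scales also underlie the lower bounds for convex partitions [8, 9]. Here, we need a dual certificate in addition, to rule out any gain from cancellations.

*Proof of Theorem 1.* We apply Item 1 of Theorem 2 to $\mathcal R=\|\cdot\|_K$, for which $\mathcal R(\Lambda)=\mathrm{HTV}(\Lambda)$. The smaller of this bound and the one in Item 2 gives the upper estimate.

For the lower estimate, let $n=\lfloor c\log N/\log(K\log N)\rfloor$, where $c\in(0,1]$ depends only on $d$. If $n=0$, we use $\Gamma\ge1$. Otherwise, let $b$ be the least power of two with $b\ge\max(K^2,n^2/\alpha)$. Since $n\le\log N$, we have that $\log(4b)\lesssim\log(K\log N)$. For $c$ small enough, Theorem 3 then gives $f_{n,b}\in\mathrm{CPWL}_N$ and $\Gamma(N,K)\gtrsim n$. ∎

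## 5 Consequences for Learning Schemes

Greedy schemes, such as boosting and conditional gradients, repeatedly look for a model of unit complexity that correlates well with a residual $T$. Our first consequence is that a single pyramid is almost as good for this task as any function with $N$ regions.

**Corollary 1 (Weak Learners).** *Let $T$ be bounded, compactly supported, and orthogonal to the affine functions. For $N\geq 2d+2$ and every non-affine $f\in\mathrm{CPWL}_N$, we have that*
$$\frac{|\langle T,f\rangle|}{\mathrm{HTV}(f)}\lesssim\frac{\log N}{\log\log N}\ \sup_{g=\Lambda(s\mathbf U\cdot+x_0)}\frac{|\langle T,g\rangle|}{\mathrm{HTV}(g)}.$$
*The order of the factor is optimal.*

*Proof.* Apply Theorem 2 to the admissible seminorm
$$\mathcal R(f)=\sup_{s,\mathbf U,x_0}s^{d-2}|\langle T,f(s\mathbf U\cdot+x_0)\rangle|.$$
By (3), any factor that is valid for all $T$ and $f$ is at least $\Gamma(N,2d+2)$. ∎

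Next, we compare a deep network with the ensembles of small models that represent the same function.

**Corollary 2 (Depth).** *Fix $K\ge2d+2$ and a width $w$ that is large enough in terms of $d$. Among the non-affine functions of finite HTV that are computed by ReLU networks of width $w$ and depth at most $D$, the supremum of $\|f\|_K/\mathrm{HTV}(f)$ is of order $D/\log D$ as $D\to\infty$.*

*Proof.* Such a network has at most $2^{wD}$ convex regions, so the upper bound follows from Theorem 1. For the lower bound, use Theorem 3 with $n$ a small multiple of $D/\log D$ and $b\asymp n^2$. ∎

Finally, the gap is also visible on the Sobolev class considered in [1].

**Corollary 3 (Sobolev Functions).** *For $K\ge2d+2$, the seminorm $\|\cdot\|_K$ is finite on every $\mathrm{CPWL}_N$ and on $W_1^3(\mathbb R^d)$, which contains all Gaussian radial-basis models. However, the functions $f\in W_1^2(\mathbb R^d)$ such that $\|f\|_K<+\infty$ for some $K$ form a meager set.*

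*Proof.* Finiteness follows from Theorem 1 and from Lemma 1 in Appendix A. The sets $\{f\in W_1^2:\|f\|_K\le k\}$, $k\in\mathbb N$, are closed, convex, and symmetric. If one of them had an interior point, then $\|\cdot\|_K$ would be bounded on the unit ball of $W_1^2$. The functions $f_{n,b}$ have bounded HTV and are supported in $[-3,3]^d$, so their mollifications are bounded in $W_1^2$. By lower semicontinuity, $\|f_{n,b}\|_K$ would then be bounded uniformly in $n$ and $b$. This contradicts Theorem 3. ∎

## 6 Conclusion

We have determined the order of the gap between the HTV and the convex hull of the functions with few linear regions. Beyond dimension one, the HTV is not equivalent to the seminorm generated by any fixed number of regions. The loss is nevertheless only of order $\log N/\log\log N$ on models with $N$ regions, which gives quantitative support to the interpretation proposed in [1].

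Our lower bound is local and also applies on bounded domains (Remark 2), while the upper bound is proved on $\mathbb R^d$ only. We have not tracked the dependence of the constants on $d$, which would be relevant to high-dimensional learning.

## Appendix A. Proof of Theorem 2

Throughout this appendix, $\mathcal R$ is an admissible seminorm with $\mathcal R(\Lambda)\le1$. By homogeneity, it suffices to prove Item 1 in this case, with the factor $\mathcal R(\Lambda)$ omitted. All estimates for $\mathcal R$ apply to $\|\cdot\|_K/\mathrm{HTV}(\Lambda)$.

### A.1 Local Estimates

The first lemma is a form of the classical minimality property of the Besov spaces $\dot B^s_{1,1}$ (see [12]).

**Lemma 1.** *If $u\in L_1(\mathbb R^d)$ and its third derivatives are finite measures, then $\mathcal R(u)\lesssim\|u\|_{L_1}+\|\nabla^3u\|_{\mathcal M}$.*

*Proof.* Let $\Lambda_k=4^{kd}\Lambda(4^k\cdot)/\int\Lambda$. This is a probability density with $\mathcal R(\Lambda_k)\lesssim16^k$. Set $u_0=u$ and $u_{k+1}=u_k-u_k*\Lambda_k$.

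The operators $v\mapsto v-v*\Lambda_k$ commute with derivatives and have norm at most $2$ on $\mathcal M$. They also satisfy $\|v-v*\Lambda_k\|_{\mathcal M}\lesssim4^{-k}\|\nabla v\|_{\mathcal M}$. Using this last estimate for three of the factors, we obtain that
$$\|u_k\|_{L_1}\lesssim2^k\,64^{-k}\,\|\nabla^3u\|_{\mathcal M},\qquad k\ge3.$$
Hence, $u=\sum_{k\ge0}u_k*\Lambda_k$ in $L_1$, and $\mathcal R(u)\lesssim\sum_k16^k\|u_k\|_{L_1}$. The terms with $k\le2$ are $\lesssim\|u\|_{L_1}$, and the others are bounded by a geometric series. ∎

**Lemma 2.** *Let $\varphi$ be smooth and supported in $\overline{B_1}$. Let $\ell$ be affine, with $|\nabla\ell|=1$ and $|\ell(0)|\le5$. Then, $\mathcal R(\varphi\,\ell_+)\lesssim\|\varphi\|_{C^{d+1}}$.*

*Proof.* Write $x=(x',x_d)$. After an isometry, $\ell(x)=x_d$ and $\varphi$ is supported in $\{|x'|\le1,\ |x_d|\le6\}$. For $z\in[-1,1]^{d-1}$ and $\sigma\in[d,d+1]$, let
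$$g_{z,\sigma}(x)=\Big(\min\big(x_1-z_1,\dots,x_{d-1}-z_{d-1},\,x_d,\,\sigma-\textstyle\sum_{i=1}^dx_i\big)\Big)_+.$$
This function equals $\lambda\Lambda((x-(z,0))/\lambda)$ with $\lambda=\sigma-\sum_iz_i\in[1,2d]$. Hence, $\mathcal R(g_{z,\sigma})\lesssim1$.

Let $\varphi_0=\varphi(\cdot,0)$. Fix a smooth probability density $\vartheta$ supported in $[d,d+1]$, and set $\Theta(\tau)=\int_\tau^\infty\vartheta$. The function
$$W=\iint(\partial_1\cdots\partial_{d-1}\varphi_0)(z)\,\vartheta(\sigma)\,g_{z,\sigma}\,\mathrm dz\,\mathrm d\sigma$$
is supported in a fixed compact set and satisfies $\mathcal R(W)\lesssim\|\varphi\|_{C^{d-1}}$. We insert $g_{z,\sigma}=\int_0^\infty\mathbf 1_{\{g_{z,\sigma}>s\}}\,\mathrm ds$ and integrate in $z$ and $\sigma$ first. This gives $W=\mathbf 1_{\{x_d>0\}}\widetilde W$, where
$$\widetilde W(x)=\int_0^{x_d}\varphi_0(x_1-s,\dots,x_{d-1}-s)\,\Theta\Big(s+\sum_{i=1}^dx_i\Big)\,\mathrm ds.$$
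Since $\Theta=1$ on $(-\infty,d]$, the smooth function $\widetilde W-x_d\varphi$ vanishes on $\{x_d=0\}$ together with its gradient. The third derivatives of $W-\varphi\ell_+=\mathbf 1_{\{x_d>0\}}(\widetilde W-x_d\varphi)$ are therefore measures of mass $\lesssim\|\varphi\|_{C^3}$. Applying Lemma 1 to this difference completes the proof. ∎

We now fix a smooth radial probability density $\kappa$ that is supported in $\overline{B_1}$ and positive on $\overline{B_{1/2}}$. We set $L=3\sqrt d$ and $b_0=2L+4$. For $b\ge b_0$, the operator
$$\mathcal Gu=\kappa\cdot\big((u-u*\kappa)*b^d\kappa(b\,\cdot)\big)$$
extracts the part of $u$ that lies near the origin and between the scales $1/b$ and $1$. It annihilates affine functions, commutes with orthogonal transformations, and depends only on $u|_{B_3}$. Moreover,
$$\|\mathcal Gu\|_{W_1^k}\lesssim b^{k-l}\|u\|_{W_1^l(B_3)},\qquad0\le l\le k\le4.\tag{6}$$

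**Lemma 3.** *Let $u$ be smooth and let $\mathbf A$ be a symmetric matrix. Set*
$$m=\int_{B_L}|\mathrm Hu|,\qquad\delta=\int_{B_L}\big|\mathrm Hu-|\mathrm Hu|\,\mathbf A\big|.$$

1. *We have that $\mathcal R(\mathcal Gu)\lesssim m+b^2\delta$.*
2. *There is a constant $C_1=C_1(d)\ge2d+2$ such that $\|\mathcal Gu\|_K\lesssim m$ whenever $K\ge C_1b^{2d}$.*

*Proof.* **Item 1:** After a rotation, $\mathbf A$ is diagonal. On the cube $Q=(-3,3)^d\subseteq B_L$, we then have $\|\partial_i\partial_ku\|_{L_1(Q)}\le\delta$ for $i\ne k$. Let $a_i(x_i)$ be the average of $u$ over the other $d-1$ variables in $Q$. The Poincaré inequality on the slices $\{x_i=\text{const}\}$ gives $\|\partial_iu-a_i'\|_{L_1(Q)}\lesssim\delta$. Consequently,
$$u(x)=c+\sum_{i=1}^da_i(x_i)+e(x),\qquad\|e\|_{W_1^1(Q)}\lesssim\delta,$$
for some constant $c$. Lemma 1 and (6) yield $\mathcal R(\mathcal Ge)\lesssim b^2\delta$.

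Up to an affine function, $a_i(x_i)=\int_{-3}^3(x_i-s)_+a_i''(s)\,\mathrm ds$, where $\int_{-3}^3|a_i''|\lesssim m$. For $|s|\leq 3$, the function $\mathcal G\{(x_i-s)_+\}$ is the difference of two averages of functions $\kappa\cdot(x_i-s')_+$ with $|s'|\le5$. Lemma 2 therefore gives $\mathcal R(\mathcal Ga_i)\lesssim m$, uniformly in $b$.

**Item 2:** After subtracting an affine function, we have $\|u\|_{W_1^2(B_3)}\lesssim m$. By (6), the function $G=\mathcal Gu$ satisfies $\|G\|_{W_1^2}\lesssim m$ and $\|G\|_{W_1^4}\lesssim b^2m$.

Let $h=b^{-2}$. For $z\in[0,h)^d$, let $I_zG$ be the CPWL interpolant of $G$ on the Freudenthal triangulation of the grid $z+h\mathbb Z^d$. It vanishes outside a box of bounded size, so it has at most $C_1h^{-d}$ convex regions for a suitable $C_1$. The average of $I_zG$ over $z$ is $G*\Phi_h$, where $\Phi_h$ is the nodal basis function normalized to have integral one.

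The jump of $\nabla I_zG$ across a facet has size $h^{-1}|\sum_vc_vG(y+hv)|$. Here, $y$ is a grid point and $(c_v)$ is one of finitely many stencils, each of which annihilates affine functions. By Taylor's formula,
$$\int_{\mathbb R^d}\Big|\sum_vc_vG(y+hv)\Big|\,\mathrm dy\lesssim h^2\|\mathrm HG\|_{L_1}.$$
The facets have area $\lesssim h^{d-1}$, so the average of $\mathrm{HTV}(I_zG)$ over $z$ is $\lesssim\|\mathrm HG\|_{L_1}$. Hence, $\|G*\Phi_h\|_K\lesssim m$. Finally, $\|G-G*\Phi_h\|_{W_1^3}\lesssim h\|G\|_{W_1^4}\lesssim m$, and Lemma 1 bounds this remainder. ∎

### A.2 Geometry of the Creases

From now on, $f\in\mathrm{CPWL}_N$ is nonzero and compactly supported, which is no loss of generality. It has at most $N^2/2$ creases. Let $\rho_F>0$ be the minimal width of the crease $F$ within its hyperplane. Let $S$ be the union of the relative boundaries of all creases.

The next two lemmas show that $F$ matters little at scales far below or far above $\rho_F$.

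**Lemma 4.** *For every crease $F$ and every $r>0$, we have that*
$$\mathcal H^{d-1}\big(\{y\in F:\mathrm{dist}(y,S)\le r\}\big)\lesssim|F|\min(1,N^3r/\rho_F).$$

*Proof.* Each region is separated from every other region by a hyperplane. Since the regions cover $\mathbb R^d$, it is the intersection of the corresponding half-spaces, of which there are fewer than $N$. A crease is thus defined by fewer than $2N$ inequalities, and $S$ lies in at most $N^3$ affine subspaces of dimension $d-2$.

The $r$-neighborhood of such a subspace meets the hyperplane of $F$ inside a slab of width $2r$. Every section of $F$ parallel to this slab has $(d-2)$-dimensional measure at most $(d-1)|F|/\rho_F$. Indeed, $F$ contains two opposite cones over the section whose heights add up to at least $\rho_F$. Each slab therefore covers an area $\lesssim r|F|/\rho_F$ of $F$. ∎

**Lemma 5.** *Let $\eta$ be smooth and supported in $\overline{B_{2r}}$, with $|\nabla\eta|\lesssim r^{-d-1}$. Set $\gamma_F(r)=\min(1,N^2\rho_F/r)^{1/(d-1)}$. Then, for all $y$,*
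$$|\mathrm H(f*\eta)(y)|\lesssim r^{-d}\sum_F|w_F|\,\gamma_F(r)\,\mathcal H^{d-1}\big(F\cap B(y,2r)\big).$$

*Proof.* Let $B=B(y,2r)$ and $p_F=\mathcal H^{d-1}(F\cap B)$, so that $p_F\lesssim\rho_Fr^{d-2}$. Fix $k$ and consider the piecewise-constant function $u=\partial_kf$. Since $\int\nabla\eta=0$, we have that
$$\nabla(u*\eta)(y)=\int_{\mathbb R}(\mathbf 1_{\{u>t\}}*\nabla\eta)(y)\,\mathrm dt.$$
Let $\mathcal F_t$ be the set of creases that separate $\{u>t\}$ from its complement. Then, $P=\mathrm{Per}(\{u>t\};B)=\sum_{F\in\mathcal F_t}p_F$. The smaller of the two parts into which $\{u>t\}$ divides $B$ has volume $\lesssim\min(r^d,P^{d/(d-1)})$, by (1). Using $\int\nabla\eta=0$ again, we deduce that
$$|(\mathbf 1_{\{u>t\}}*\nabla\eta)(y)|\lesssim r^{-d}\,P\,\min(1,P/r^{d-1})^{1/(d-1)}.$$
The creases with $p_F<P/N^2$ account for at most half of $P$. Every other crease satisfies $P/r^{d-1}\lesssim N^2\rho_F/r$. The right-hand side is therefore $\lesssim r^{-d}\sum_{F\in\mathcal F_t}p_F\,\gamma_F(r)$. To conclude, we integrate in $t$ and note that $\{t:F\in\mathcal F_t\}$ is an interval of length at most $|w_F|$. ∎

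### A.3 The Multiscale Decomposition

*Proof of Theorem 2.* Let $b\ge b_0$, to be chosen in Step 5, and let $n=1+\log N/\log b$. For $j\in\mathbb Z$, we set
$$r_j=b^{-j},\qquad\kappa_j=r_j^{-d}\kappa(\cdot/r_j),\qquad\eta_j=\kappa_j*\kappa_{j+1}*\cdots,\qquad f_j=f*\eta_j,\qquad\mathbf H_j=\mathrm Hf_j.$$
The kernel $\eta_j$ is a smooth, even probability density. It is supported in $\overline{B_{2r_j}}$ and satisfies $|\nabla\eta_j|\lesssim r_j^{-d-1}$. By construction, $f_j=\kappa_j*f_{j+1}$.

**Step 1: Splitting.** Let $Z_j=\{x:\mathrm{dist}(x,S)\le10r_j\}$ and $\chi_j=1-\mathbf 1_{Z_j}*\kappa_j$. Then, $\chi_j=0$ where $\mathrm{dist}(\cdot,S)\le9r_j$, and $\chi_j=1$ where $\mathrm{dist}(\cdot,S)\ge11r_j$. We define
$$U_j=(\chi_j-\chi_{j-1})(f-f_j),\qquad V_j=(1-\chi_j)(f_{j+1}-f_j).$$
For $I<J$, a summation by parts gives
$$f_J-f_I=\sum_{j=I+1}^{J-1}U_j+\sum_{j=I}^{J-1}V_j+\chi_I(f-f_I)-\chi_{J-1}(f-f_J).$$
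As $I\to-\infty$ and $J\to+\infty$, the left-hand side tends to $f$ and the last two terms tend to zero, locally uniformly. Hence,
$$\mathcal R(f)\le\sum_j\mathcal R(U_j)+\sum_j\mathcal R(V_j).\tag{7}$$

**Step 2: The Flat Part.** We write $U_j=\int\kappa_j(\cdot-x)\,U_j\,\mathrm dx$. The integrand vanishes unless $8r_j\le\mathrm{dist}(x,S)\le12r_{j-1}$. For such an $x$, every crease that meets $B(x,3r_j)$ contains the whole section of $B(x,4r_j)$ by its hyperplane $\{\ell_F=0\}$, where $\ell_F$ is affine and $|\nabla\ell_F|=1$. With sums taken over these creases, we obtain that
$$f=\text{affine}+\sum_Fw_F(\ell_F)_+\ \text{ on }B(x,3r_j),\qquad\sum_F|w_F|\lesssim r_j^{1-d}\,|\mathrm Hf|\big(B(x,4r_j)\big).$$
On $B(x,r_j)$, it follows that $f-f_j=\sum_Fw_F\big((\ell_F)_+-(\ell_F)_+*\eta_j\big)$. Each convolution is an average of functions $(\ell_F-t)_+$ with $|t|\le2r_j$.

The cutoff $\varphi=r_j^d\kappa_j(\cdot-x)(\chi_j-\chi_{j-1})$ satisfies $|\nabla^k\varphi|\lesssim r_j^{-k}$ for $k\le d+1$. After rescaling, Lemma 2 gives $\mathcal R(\varphi\,(\ell_F-t)_+)\lesssim r_j^{d-1}$. Therefore,
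$$\mathcal R\big(\kappa_j(\cdot-x)U_j\big)\lesssim r_j^{-d}\,|\mathrm Hf|\big(B(x,4r_j)\big).$$
Integration in $x$ yields $\mathcal R(U_j)\lesssim|\mathrm Hf|(\{4r_j\le\mathrm{dist}(\cdot,S)\le16r_{j-1}\})$. A point belongs to at most three of these layers, so that
$$\sum_j\mathcal R(U_j)\lesssim\mathrm{HTV}(f).\tag{8}$$

**Step 3: Counting the Scales.** We define the local mass
$$m_j(x)=r_j^{-d}\int_{B(x,Lr_j)}|\mathbf H_{j+2}|.$$
Lemma 5, Fubini's theorem, and Lemma 4 give
$$\begin{aligned}\int_{Z_j}m_j&\lesssim\sum_F|w_F|\,\gamma_F(r_{j+2})\,\mathcal H^{d-1}\big(\{y\in F:\mathrm{dist}(y,S)\le(12+L)r_j\}\big)\\&\lesssim\sum_F|w_F|\,|F|\,\gamma_F(r_{j+2})\min(1,N^3r_j/\rho_F).\end{aligned}$$
For each $F$, there are $\lesssim n$ indices $j$ with $\rho_F/N^3\le r_j\le b^2N^2\rho_F$. On either side of this range, the product of the last two factors decays geometrically. By (2), we conclude that
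$$\sum_j\int_{Z_j}m_j\lesssim n\,\mathrm{HTV}(f).\tag{9}$$

**Step 4: Alignment of the Hessian.** We use a telescoping argument of the type that is standard in quantitative differentiation (see, for example, [13]). Let $k_j=\kappa_{j-1}*\kappa_j*\kappa_{j+1}$, so that $\mathbf H_{j-1}=k_j*\mathbf H_{j+2}$. The function
$$e_j=k_j*|\mathbf H_{j+2}|-|\mathbf H_{j-1}|$$
is nonnegative, and its integral is $\|\mathbf H_{j+2}\|_{L_1}-\|\mathbf H_{j-1}\|_{L_1}$. Since $\|\mathbf H_j\|_{L_1}\le\mathrm{HTV}(f)$ for all $j$, we have that
$$\sum_j\int_{\mathbb R^d}e_j\le3\,\mathrm{HTV}(f).\tag{10}$$
Given $x$, choose a symmetric matrix $\mathbf A$ with $|\mathbf A|=1$ and $\langle\mathbf A,\mathbf H_{j-1}(x)\rangle=|\mathbf H_{j-1}(x)|$. With $\mathbf H=\mathbf H_{j+2}$, we then have
$$e_j(x)=\int k_j(x-y)\big(|\mathbf H(y)|-\langle\mathbf A,\mathbf H(y)\rangle\big)\,\mathrm dy,\qquad\big|\mathbf H-|\mathbf H|\mathbf A\big|^2=2|\mathbf H|\big(|\mathbf H|-\langle\mathbf A,\mathbf H\rangle\big).$$
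Because $b\ge2L+4$, the kernel satisfies $k_j\gtrsim(br_j)^{-d}$ on $B_{Lr_j}$. The Cauchy-Schwarz inequality gives
$$r_j^{-d}\int_{B(x,Lr_j)}\big|\mathbf H-|\mathbf H|\mathbf A\big|\lesssim b^{d/2}\sqrt{m_j(x)\,e_j(x)}.\tag{11}$$

**Step 5: Choice of the Ratio.** We have that $V_j=\int_{Z_j}G_{j,x}\,\mathrm dx$, where
$$G_{j,x}=\kappa_j(\cdot-x)(f_{j+1}-f_j)=r_j^{-d}\,(\mathcal Gu)\Big(\frac{\cdot-x}{r_j}\Big),\qquad u=f_{j+2}(x+r_j\,\cdot).$$
By admissibility, $\mathcal R(G_{j,x})=r_j^{-2}\mathcal R(\mathcal Gu)$, while $\int_{B_L}|\mathrm Hu|=r_j^2m_j(x)$. Item 1 of Lemma 3 and (11) therefore give
$$\mathcal R(G_{j,x})\lesssim m_j(x)+b^{2+d/2}\sqrt{m_j(x)\,e_j(x)}.$$
We integrate over $Z_j$, sum over $j$, and apply the Cauchy-Schwarz inequality. Together with (7)–(10), this yields
$$\mathcal R(f)\lesssim\big(n+b^{2+d/2}\sqrt n\big)\,\mathrm{HTV}(f).$$
For $b=b_0(\log N)^{1/(2d+8)}$, we have $n\asymp\log N/\log\log N$ and $b^{2+d/2}\lesssim(\log N)^{1/4}\lesssim\sqrt n$. This proves Item 1.

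If $K<(C_1b_0^{2d})^2$, then Item 2 follows from Item 1. Otherwise, we take $b=(K/C_1)^{1/(2d)}\ge b_0$, so that $\log b\asymp\log K$. Item 2 of Lemma 3 gives $\|G_{j,x}\|_K\lesssim m_j(x)$. By (7)–(9), we obtain $\|f\|_K\lesssim n\,\mathrm{HTV}(f)$, which is Item 2. ∎

## Appendix B. Proof of Theorem 3

Let $Q_0=(-4,4)^d$. We need a CPWL version of the known fact that the positive part preserves bounded Hessians [14].

**Lemma 6.** *If $w$ is Lipschitz and CPWL, with finitely many regions in $Q_0$, then*
$$|\mathrm Hw_+|(Q_0)\le2\,|\mathrm Hw|\big(Q_0\cap\{w>0\}\big)+\mathcal H^{d-1}(\partial Q_0)\,\mathrm{Lip}(w).$$

*Proof.* By the form (2) of the Hessian, $|\mathrm Hw_+|=|\mu|$ with $\mu=\Delta w_+$. On $\{w>0\}$, we have $\mu=\Delta w$. On $\{w\le0\}$, the function $w_+$ attains its minimum, so that $\mu\ge0$ there. We write $|\mu|(Q_0)=2\mu_-(Q_0)+\mu(Q_0)$ and bound $\mu(Q_0)$ by the divergence theorem. ∎

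*Proof of Theorem 3.* **Step 1: The Network.** We generate the triangular waves by repeated folding, as in [15]. For $|x_1|\le4$, the functions $\tau_k=\mathrm{dist}(x_1,2^{-k}\mathbb Z)$ satisfy
$$\tau_{-3}=|x_1|,\qquad\tau_{k+1}=\min(\tau_k,\,2^{-k-1}-\tau_k).$$
The values that this recursion produces for $|x_1|>4$ are irrelevant, since (5) vanishes there in any case.

Each minimum, maximum, absolute value, or positive part takes one ReLU gate. Thus, $f_{n,b}$ is computed with at most $n\log_2(4b)+C$ gates, and only $\lesssim1$ numbers have to be carried from one gate to the next. Each sign pattern of the gates defines a convex set on which the output is affine. This proves Item 1.

**Step 2: The HTV.** In this step, the constants do not depend on $\alpha\le1/4$. From (4), we have that
$$1+\mathrm{Lip}(v_j)\le2(1+\beta)^j\lesssim1,\qquad\partial_dv_j\ge(1-\beta)^j\ge\tfrac34.\tag{12}$$
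Let $h_j=|\mathrm Hv_j|(Q_0)$, so that $h_0=0$. Since $|v|=2v_+-v$, Lemma 6 shows that the Hessian of $|v_{j-1}|$ has mass $\lesssim1+h_{j-1}$ in $Q_0$.

The wave $t_j$ has $\lesssim b^j$ creases in $Q_0$, each with a jump of size $2$. By (12), each of them meets $\{|v_{j-1}|<b^{-j}\}$ in an area $\lesssim b^{-j}$. Hence, $|\mathrm Ht_j|(Q_0\cap\{t_j>|v_{j-1}|\})\lesssim1$. Lemma 6, applied to $w=t_j-|v_{j-1}|$, now gives
$$h_j\le h_{j-1}+C\beta(1+h_{j-1}).$$
It follows that $h_n\le\mathrm e^{C\alpha}-1$. We fix $\alpha$ so small that
$$h_n\le\tfrac14.\tag{13}$$
The function $f_{n,b}$ is supported in $[-3,3]^d$, and $\min(v,c)=c-(c-v)_+$. Two further applications of Lemma 6 therefore prove Item 2.

**Step 3: The Fold.** Let $\beta_j=\beta(1+\beta)^{-j}\in[\beta/2,\beta]$, and set
$$\psi_j=\sum_{i=1}^j\beta_it_i,\qquad\psi=\psi_n.$$
We claim that $v_n(x)>0$ exactly when $x_d>\psi(x_1)$. Fix $x_1$, and define $s_n=0$ and $s_{j-1}=(s_j+\beta t_j)/(1+\beta)$. Since $t_{j+1}\le t_j$, a downward induction gives $0\le s_{j-1}\le t_j$. The recursion (4) therefore maps $s_{j-1}$ to $s_j$. As $s_0=\psi(x_1)$, the function $v_n$ vanishes at $x_d=\psi(x_1)$, and the claim follows from (12).

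Next, we show that no line can follow this graph for long. For $1\le j\le n$, every affine function $\lambda:\mathbb R\to\mathbb R$, and every interval $I$, we claim that
$$\mathrm{Leb}\big(\{x_1\in I:|\lambda-\psi|\le b^{-j-1}\}\big)\lesssim\frac{|I|}{n}+b^{-j}.\tag{14}$$
Since $|\psi-\psi_j|\le b^{-j-1}$, we have $|\psi_j-\lambda|\le2b^{-j-1}$ on this set. We cut $I$ into at most $2+2b^{j-1}|I|$ intervals $I'$ on which $\psi_{j-1}-\lambda$ is affine. Let $s$ be its slope on $I'$, and recall that $\beta b\ge n$.

- If $|s|\le\beta_j/2$, then $\psi_j-\lambda$ has slope at least $\beta_j/2$ in absolute value on each of its at most $2+2b^j|I'|$ linear pieces in $I'$. Each piece contributes at most $8b^{-j-1}/\beta_j\lesssim b^{-j}/n$.
- If $|s|>\beta_j/2$, we use that $|\psi_{j-1}-\lambda|\le\beta_jb^{-j}/2+2b^{-j-1}\le3\beta b^{-j}$ on the set in question. This confines its intersection with $I'$ to an interval of length $\lesssim b^{-j}$.

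In both cases, $I'$ contributes $\lesssim|I'|/n+b^{-j}$. Summing over $I'$ and using $b\ge n$, we obtain (14).

**Step 4: The Certificate.** Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and satisfies $\zeta(0)=1$. With $Q=(0,1)^{d-1}\times(-1,1)$, we define
$$M_j(x)=\zeta\big(b^{j+1}(x_d-\psi(x_1))\big),\qquad M=\sum_{j=1}^nM_j,\qquad T=\mathbf 1_Q\,\partial_d^2M.$$
The function $T$ is bounded and compactly supported. Moreover, $0\le M\le n$, with $M=n$ on the graph of $\psi$ and $M=0$ for $|x_d|\ge1/2$.

On $Q$, we have $v_n\le x_d<1$, so that $f_{n,b}=(v_n)_+$. Along a line parallel to the $x_d$ axis, the second derivative of $(v_n)_+$ vanishes below the graph and equals that of $v_n$ above it. On the graph, it has an atom of mass at least $3/4$, by (12). Two integrations by parts and (13) give
$$\langle T,f_{n,b}\rangle\ge\tfrac34n-nh_n\ge\tfrac n2.\tag{15}$$

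**Step 5: Action on Functions with Few Regions.** Let $K^2\le b$ and $g\in\mathrm{CPWL}_K$. We claim that
$$|\langle T,g\rangle|\lesssim|\mathrm Hg|(Q).\tag{16}$$
We have $\langle T,g\rangle=-\int_Q\partial_dM\,\partial_dg$. Fix $x_2,\dots,x_{d-1}$ outside a null set (there is nothing to fix if $d=2$). The corresponding slice $u$ of $\partial_dg$ is defined on the rectangle $E=(0,1)\times(-1,1)$, and it is constant on each of at most $K$ convex polygons.

For $t\in\mathbb R$, the boundary of $A=\{u>t\}$ in $E$ consists of at most $K^2$ segments. Let $P$ be their total length, and set $J_j=\int_A\partial_dM_j$. We have the three estimates
$$|J_j|\lesssim b^{j+1}P^2,\qquad|J_j|\le P,\qquad|J_j|\lesssim\frac Pn+K^2b^{-j}.\tag{17}$$
The first follows from (1) in the plane, because $\int_E\partial_dM_j=0$ and $|\partial_dM_j|\lesssim b^{j+1}$. For the other two, we integrate in $x_d$ first. This expresses $J_j$ as a signed sum of the integrals $\int_IM_j(x_1,\lambda(x_1))\,\mathrm dx_1$ over the nonvertical boundary segments $\{(x_1,\lambda(x_1)):x_1\in I\}$. We then use $0\le M_j\le1$ and (14), respectively.

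If $P=0$, then all $J_j$ vanish. Otherwise, let $k\in\mathbb Z$ be such that $b^{-k-1}<P\le b^{-k}$. We use the first estimate in (17) for $j\le k-1$, the second for $j\in\{k,k+1\}$, and the third for $j\ge k+2$. This gives
$$\Big|\int_A\partial_dM\Big|\lesssim b^kP^2+P+n\cdot\frac Pn+K^2b^{-k-2}\lesssim P.$$
Since $\int_E\partial_dM=0$, the layer-cake and coarea formulas yield
$$\Big|\int_Eu\,\partial_dM\Big|\lesssim\int_{\mathbb R}\mathrm{Per}(\{u>t\};E)\,\mathrm dt=|\nabla u|(E).$$
Integration over the slices proves (16). A fixed positive multiple of $T$ is therefore feasible in (3), and (15) gives $\|f_{n,b}\|_K\gtrsim n$. This proves Item 3. ∎

**Remark 2.** The proof of (16) uses only the restriction of $g$ to $Q$. After a rescaling, the lower bound in Theorem 1 thus also holds when the functions and their HTV are considered on a ball. In that setting, the simple models include all ReLU networks with at most $K$ convex regions in the ball, whatever their behavior outside it.
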